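\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Accelerated Low Rank Optimization at the Exact Rank\\ from Any Initializer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A positive semidefinite matrix $X^*$ of rank $r$ is often computed by minimizing $g(U)=f(UU^T)$ over $U\in\R^{n\times r}$. For $f$ restricted $\mu$-strongly convex and $L$-smooth at rank $r$, Li and Lin proved an accelerated linear rate near the optimum and convergence to a critical point elsewhere. We remove the initialization condition. We add no columns to $U$ and put no bound on $\kappa=L/\mu$, so $g$ may have spurious local minima. When $\nabla f(X^*)=0$, our method finds the global minimizer with high probability in $e^{O(\kappa^2r^2)}+O(\sqrt\kappa\log(1/\varepsilon))$ iterations, up to logarithmic factors in the first term. Neither term depends on $n$, and the second does not depend on the conditioning of $X^*$. A similar bound holds when $\nabla f(X^*)\ne0$. We prove that the exponent is optimal among all methods that query $f$ and $\nabla f$ at rank $r$, and we determine how it decreases with the initial error. The method adds Gaussian noise to the factor before multiplying it by $\nabla f(UU^T)$. In contrast, every method that sees only $g$ and its derivatives needs $e^{\Omega(n)}$ queries, even for $r=1$ and $\kappa=O(1)$.
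\end{abstract}

\section{Introduction}

Many estimation problems in machine learning and signal processing have the form
\begin{equation}\label{convex}
\min_{X\in\Sn} f(X),\quad \text{s.t.}\quad X\succeq0,
\end{equation}
where $\Sn$ is the space of symmetric $n\times n$ matrices, $f$ is convex and differentiable, and there is a minimizer $X^*$ of rank $r\ll n$. The factorization of Burer and Monteiro \cite{BM} reduces the number of variables to $nr$ and leads to
\begin{equation}\label{factored}
\min_{U\in\R^{n\times r}} g(U)=f(UU^T).
\end{equation}
Li and Lin \cite[Theorem 4]{LL} showed that problem (\ref{factored}) admits Nesterov acceleration when $f$ is $\mu$-strongly convex and $L$-smooth on the positive semidefinite matrices of rank at most $r$. Their theorem needs an initializer close to the optimum, and their iteration count grows with $n$ and with the condition number of $X^*$. They asked about the lower complexity bound of the problem and whether the dependence on $n$ is needed.

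In this paper we keep their assumptions and their rank, and we drop the condition on the initializer. The difficulty is that $g$ can have spurious local minima once $\kappa=L/\mu$ exceeds a constant. We show that the global minimizer can still be found at a cost independent of $n$, and we determine the exponent of this cost up to a constant factor.

\subsection{Related Work}

Earlier guarantees for problem (\ref{factored}) are of two kinds. (1). Local guarantees allow any $\kappa$ but need a warm start. Bhojanapalli et al.\ \cite{BKS} analyzed gradient descent. Li and Lin \cite{LL} and Zhou et al.\ \cite{ZCG} obtained acceleration by confining the factor to a convex set. Preconditioning by $(U^TU)^{-1}$ \cite{TMC} or by $(U^TU+\delta I)^{-1}$ \cite{ZFZ} removes the dependence on the conditioning of $X^*$, with rates that are not accelerated. Accelerated rates in a sufficiently small neighborhood are known for Riemannian methods on least squares losses \cite{LPPZ} and for Nesterov's method under a local Polyak--\L ojasiewicz inequality \cite{FY}. Garber \cite{Garber} showed that convex methods have low rank iterates near $X^*$ when $\nabla f(X^*)$ has a spectral gap.

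(2). Global guarantees restrict $\kappa$ or enlarge the rank. At the exact rank, the threshold for the absence of spurious local minima is $\kappa=3$ \cite{ZSL,Zhang}. A search rank of order $\kappa^2r$ removes them \cite{Zhang}. Hard thresholding also converges globally if $\kappa$ is small or the rank is enlarged \cite{JTK,AS,TZ}. Results with a larger rank need the restricted assumptions at that larger rank. Isotropic noise escapes saddle points quickly \cite{Jin}, but the general bounds for reaching a global minimizer by Langevin dynamics can be exponential in the dimension \cite{RRT}. We know of no earlier global guarantee at the exact rank that allows every $\kappa$ and is independent of $n$.

Several of our tools are borrowed. The damped preconditioner is that of \cite{ZFZ}, and Lemma \ref{start} is a variant of inequalities in \cite{Tu,GJZ}. Multiplying a matrix by a Gaussian block is the basic step of randomized range finding \cite{HMT}. Bounding the probability of a path from below by a change of drift is classical in large deviations \cite{FW}, and repeating a short walk with a small success probability recalls Sch\"oning's algorithm \cite{Sch}. The local phase uses the standard Schur complement chart and the usual analysis of Nesterov's method \cite{Nesterov,Tseng}. The lower bounds hide one of many bumps, in the manner of Nemirovski and Yudin \cite{NY}.

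\subsection{Our Contributions}

For this summary, let $\nabla f(X^*)=0$ and let $\nu=\min\{\|X^0-X^*\|_F/\lambda_r(X^*),\sqrt r\}$ measure the error of the initial matrix $X^0$.
\begin{enumerate}
\item Our method converges to the global minimizer from any initializer (Theorem \ref{main}). After a first phase of $\kappa^2e^{O(r\kappa^2\nu^2)}$ iterations, up to logarithms, it halves the error every $\lceil8\sqrt\kappa\rceil$ iterations. For the initializers allowed in \cite{LL} the first phase is empty, and the rate improves theirs.
\item For $\kappa$ and $\kappa\nu$ above an absolute constant, every randomized method that queries $f$ and $\nabla f$ at rank $r$ needs $e^{\Omega(r\kappa^2\nu^2)}$ queries (Theorem \ref{lower}). If $f$ is $L$-smooth on the whole space, the exponent is $r\kappa\nu^2$ in both bounds.
\item Methods that use only $g$ and its derivatives need $e^{\Omega(n)}$ queries on instances where ours needs $O(1)$ (Theorem \ref{separation}).
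\end{enumerate}

\subsection{Notations and Assumptions}

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. For $G\in\Sn$, the matrix $[G]_-\preceq0$ is obtained by setting the positive eigenvalues of $G$ to zero. For $H\succ0$, let $\|A\|_H=\|AH^{1/2}\|$. For a scalar, $t_+=\max\{t,0\}$. Put
\[
\M=\{X\succeq0:\rank(X)\le r\},\qquad D_f(Y,X)=f(Y)-f(X)-\ip{\nabla f(X)}{Y-X},
\]
$f^*=f(X^*)$ and $G^*=\nabla f(X^*)$. An oracle call returns $f(X)$ and $\nabla f(X)$ at a point $X\in\M$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

The following assumption is that of \cite{LL}.
\begin{assumption}\label{ass}
For all $X,Y\in\M$,
\[
\frac\mu2\|Y-X\|^2\le D_f(Y,X)\le\frac L2\|Y-X\|^2,\qquad \|\nabla f(Y)-\nabla f(X)\|\le L\|Y-X\|.
\]
\end{assumption}
The optimality conditions of problem (\ref{convex}) are
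\begin{equation}\label{kkt}
G^*\succeq0,\qquad \ip{G^*}{X^*}=0.
\end{equation}
They give
\begin{equation}\label{growth}
f(X)-f^*\ge D_f(X,X^*)\ge\frac\mu2\|X-X^*\|^2\qquad(X\in\M).
\end{equation}

We treat two classes together. In general we set $\chi=\kappa^2$. If $\nabla f$ is $L$-Lipschitz on all of $\Sn$, we may set $\chi=\kappa$. In both cases
\begin{equation}\label{coco}
\|\nabla f(Y)-\nabla f(X)\|^2\le2\chi\mu D_f(Y,X)\qquad(X,Y\in\M).
\end{equation}
For $\chi=\kappa^2$ this is immediate from Assumption \ref{ass}. For $\chi=\kappa$ it is the standard inequality for smooth convex functions \cite[Theorem 2.1.5]{Nesterov}.

As in \cite{LL}, the step sizes use the problem parameters. We assume that $\mu$, $L$, a number $\sigma\in(0,\lambda_r(X^*)]$ and a number $\Gamma\ge\|G^*\|_2$ are known, and define
\begin{equation}\label{params}
\bar L=L+\frac\Gamma\sigma,\qquad \bar\kappa=\frac{\bar L}\mu,\qquad \rho=\sigma\max\Big\{\frac1{20\kappa},\frac1{300\sqrt\chi}\Big\}\le\frac\sigma{20}.
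\end{equation}

\section{The Curvature of the Objective}

\subsection{Far from the Optimum}

Let $X=UU^T$ and $G=\nabla f(X)$. The gradient $\nabla g(U)=2GU$ vanishes at a spurious local minimum. We correct it with the matrix
\begin{equation}\label{noise}
N=\begin{cases}G,&\text{if }\Gamma=0,\\ [G]_-,&\text{if }\Gamma>0.\end{cases}
\end{equation}
The next lemma shows that a step against the corrected gradient approaches any given optimal factor, from every nonoptimal point. The correction involves the unknown factor, so it appears only in the analysis.

\begin{lemma}\label{drift}
Let $U,U^*\in\R^{n\times r}$ with $U^*U^{*T}=X^*$. Put $\Delta=U-U^*$, $a'=\ip{G-G^*}{X-X^*}$, $a''=\ip{G^*}X$ and $a=a'+a''$. Then $a',a''\ge0$ and
\begin{gather}
\ip{2GU-N\Delta}{\Delta}\ge a\ge g(U)-f^*,\label{d1}\\
\|N\|^2\le\|G-G^*\|^2\le\chi\mu a',\qquad \|G^*U\|^2\le\Gamma a''.\label{d2}
\end{gather}
\end{lemma}
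\begin{proof}
By (\ref{kkt}), $a''\ge0$ and $a=\ip G{X-X^*}=g(U)-f^*+D_f(X^*,X)\ge g(U)-f^*$. Since $X-X^*=U\Delta^T+\Delta U^T-\Delta\Delta^T$, we have
\[
\ip{2GU-N\Delta}\Delta=a+\ip{G-N}{\Delta\Delta^T}.
\]
This proves (\ref{d1}), because $G-N\succeq0$.

The norm $\|[G]_-\|$ is the distance from $G$ to the positive semidefinite cone, which contains $G^*$. If $\Gamma=0$, then $G^*=0$. So $\|N\|\le\|G-G^*\|$ in both cases. Next, $a'=D_f(X,X^*)+D_f(X^*,X)$, and (\ref{coco}) applied to both terms gives $\|G-G^*\|^2\le\chi\mu a'$. Finally, $(G^*)^2\preceq\Gamma G^*$ gives the last inequality.
\end{proof}

We measure $\Delta$ in a weighted norm. This keeps the conditioning of $X^*$ out of the exponent.

\begin{lemma}\label{start}
Let $\|UU^T-X^*\|\le d$, $\delta=\max\{\sigma,d/\sqrt r\}$ and $H=U^TU+\delta I$. Then there is $U^*\in\R^{n\times r}$ with $U^*U^{*T}=X^*$ and $\|U-U^*\|_H\le2d$.
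\end{lemma}
\begin{proof}
By the singular value decomposition, we can rotate a factor $U^*$ of $X^*$ so that $U^TU^*$ is symmetric and positive semidefinite. Let $\Delta=U-U^*$ and $V=U+U^*$. Then $UU^T-X^*=\frac12(V\Delta^T+\Delta V^T)$, and $V^T\Delta$ is symmetric. Hence
\[
d^2\ge\tfrac12\ip{\Delta^T\Delta}{V^TV}+\tfrac12\tr\big((V^T\Delta)^2\big)\ge\tfrac12\ip{\Delta^T\Delta}{V^TV}.
\]
We have $V^TV\succeq U^TU+\sigma I$ and $V^TV=\Delta^T\Delta+4U^TU^*\succeq\Delta^T\Delta$. The first relation gives $\ip{\Delta^T\Delta}{U^TU+\sigma I}\le2d^2$. The second gives $\|\Delta\|^2\le\sqrt r\|\Delta^T\Delta\|\le\sqrt{2r}\,d$. Since $\delta\le\sigma+d/\sqrt r$, we obtain $\|\Delta\|_H^2\le(2+\sqrt2)d^2$.
\end{proof}

\subsection{Near the Optimum}\label{chartsec}

Fix $\hat X\in\M$ with $\|\hat X-X^*\|\le\rho$. Then $\lambda_r(\hat X)\ge0.95\sigma$. Choose an orthonormal basis in which $\hat X=\diag(\hat A,0)$, with $\hat A$ of size $r\times r$. Let $\mathcal T$ be the space of symmetric matrices whose lower right block is zero. For $S\in\mathcal T$ with upper left block $A\succ0$, define
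\[
S=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\qquad \Phi(S)=\begin{pmatrix}A&B^T\\B&BA^{-1}B^T\end{pmatrix}\in\M,\qquad h(S)=f(\Phi(S)).
\]
Let $S^*$ be the orthogonal projection of $X^*$ onto $\mathcal T$, and put
\[
\mathcal B=\{S\in\mathcal T:\|S-S^*\|\le3\rho\},\qquad \gamma(S)=\|\nabla f(\Phi(S))-G^*\|.
\]

\begin{lemma}\label{chart}
The map $\Phi$ is defined on $\mathcal B$, and $\Phi(S^*)=X^*$. For $S,S'\in\mathcal B$, we have $\gamma(S)\le4L\rho$ and
\begin{gather}
\|S'-S\|^2\le\|\Phi(S')-\Phi(S)\|^2\le\tfrac{10}9\|S'-S\|^2,\label{c1}\\
\Big(\frac\mu2-\frac{\gamma(S)}\sigma\Big)\|S'-S\|^2\le D_h(S',S)\le\bar L\|S'-S\|^2.\label{c2}
\end{gather}
\end{lemma}
\begin{proof}
For $S\in\mathcal B$ we have $\|S-\hat X\|\le4\rho\le\sigma/5$. Thus $A\succeq\frac34\sigma I$ and $\|B\|\le\sigma/(5\sqrt2)$, so $C=BA^{-1}$ satisfies $\|C\|_2\le1/5$. The matrix $X^*$ has rank $r$ and an invertible upper left block. Its Schur complement therefore vanishes, which means $\Phi(S^*)=X^*$.

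The derivative of $BA^{-1}B^T$ in the direction $\dot S$ is
\begin{equation}\label{deriv}
\dot BC^T+C\dot B^T-C\dot AC^T.
\end{equation}
Its norm is at most $(\sqrt2/5+1/25)\|\dot S\|\le\|\dot S\|/3$. This proves (\ref{c1}), and then $\gamma(S)\le L\sqrt{10/9}\cdot3\rho\le4L\rho$.

Let $W=B'-CA'=(B'-B)-C(A'-A)$. Expanding with (\ref{deriv}) gives
\[
\Phi(S')-\Phi(S)-\mathrm d\Phi(S)[S'-S]=\diag\big(0,W(A')^{-1}W^T\big)=:R\succeq0.
\]
Here $\|W\|^2\le(\frac12+\frac1{25})\|S'-S\|^2$, so $\tr R\le\|S'-S\|^2/\sigma$. By the chain rule,
\[
D_h(S',S)=D_f(\Phi(S'),\Phi(S))+\ip{\nabla f(\Phi(S))}R.
\]
We have $-\gamma(S)I\preceq\nabla f(\Phi(S))\preceq(\Gamma+L\sigma/5)I$. Now (\ref{c2}) follows from Assumption \ref{ass}, (\ref{c1}) and $\frac59+\frac15<1$.
\end{proof}

\section{Accelerated Gradient Method with Gradient Shaped Noise}

The method has two phases. The first repeats a short random walk, Algorithm \ref{walk}, and keeps the best point found. The walk is preconditioned gradient descent with the correction of Lemma \ref{drift}, in which a Gaussian matrix takes the place of the unknown $-\Delta$. The noise $N\Omega$ has expected squared norm $r\|N\|^2$, so it carries no factor $n$. The second phase applies Nesterov's method with restarts to $h$. Algorithm \ref{full} is the complete method.

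\begin{algorithm}[ht]
\caption{Walk$(U_0,d)$}\label{walk}
\begin{algorithmic}
\STATE Set $\delta=\max\{\sigma,d/\sqrt r\}$, $\nu=d/\delta$ and $H=U_0^TU_0+\delta I$.
\STATE Set $\eta=\dfrac1{8[(1+8\nu)^2\chi\mu+\Gamma/\delta]}$, $\beta=\sqrt{\dfrac{\delta}{2\eta\chi\mu r}}$ and $J=\Big\lceil\dfrac{128}{\eta\mu}\Big\rceil$.
\FOR{$k=0,\dots,J-1$}
\STATE Let $G_k=\nabla f(U_kU_k^T)$ and define $N_k$ by (\ref{noise}).
\STATE Draw $\Omega_k\in\R^{n\times r}$ with independent standard Gaussian entries.
\STATE $U_{k+1}=U_k-\eta\,(2G_kU_k+\beta N_k\Omega_k)H^{-1}$.
\ENDFOR
\STATE Return the point among $U_0,\dots,U_J$ with the smallest value of $g$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Accelerated Gradient Method with Gradient Shaped Noise}\label{full}
\begin{algorithmic}
\STATE Input $U^0\in\R^{n\times r}$, a positive number $d_0\ge\|U^0U^{0T}-X^*\|$ and $\zeta\in(0,1/2]$.
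\STATE \emph{Phase I.} Set $T=\max\{0,\lceil\log_2(d_0/\rho)\rceil\}$.
\FOR{$j=0,\dots,T-1$}
\STATE Set $d_j=2^{-j}d_0$ and $\nu_j=\min\{d_j/\sigma,\sqrt r\}$.
\STATE Run Walk$(U^j,d_j)$ independently $M_j=\lceil3e^{700\chi r\nu_j^2}\log(T/\zeta)\rceil$ times.
\STATE Let $U^{j+1}$ be the output with the smallest value of $g$.
\ENDFOR
\STATE \emph{Phase II.} Define $h$ from $\hat X=U^T(U^T)^\top$, where $U^T$ is the last factor of Phase I.
\STATE Set $S^0=\hat X$ and $K=\lceil8\sqrt{\bar\kappa}\rceil$.
\FOR{$t=0,1,2,\dots$}
\STATE $S_0=Z_0=S^t$.
\FOR{$k=0,\dots,K-1$}
\STATE $\theta_k=2/(k+2)$ and $Y_k=(1-\theta_k)S_k+\theta_kZ_k$.
\STATE $Z_{k+1}=Z_k-\nabla h(Y_k)/(2\bar L\theta_k)$.
\STATE $S_{k+1}=(1-\theta_k)S_k+\theta_kZ_{k+1}$.
\ENDFOR
\STATE $S^{t+1}=S_K$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Cost of an Iteration}

When $\Gamma=0$, a step of the walk is
\[
U_{k+1}=U_k-\eta\,\nabla f(U_kU_k^T)\,(2U_k+\beta\Omega_k)\,H^{-1}.
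\]
It needs one value of $g$, one product of $\nabla f$ with an $n\times r$ matrix, $O(nr^2)$ further operations and $O(nr)$ memory. When $\Gamma>0$, it also needs $[G_k]_-\Omega_k$. This takes no further oracle call, but it may take an eigendecomposition of $G_k$.

Phase II uses only $\nabla g$, for every $\Gamma$. A point $S$ represents the factor $U(S)=\binom AB A^{-1/2}$ of $\Phi(S)$. By (\ref{deriv}),
\[
\nabla h(S)=\begin{pmatrix}P_1-P_2^TBA^{-1}&P_2^T\\P_2&0\end{pmatrix},\qquad\text{where}\quad\begin{pmatrix}P_1\\P_2\end{pmatrix}=\tfrac12\nabla g(U(S))A^{-1/2}.
\]
The change of basis is a product of $r$ Householder reflections. So an iteration costs one evaluation of $\nabla g$ and $O(nr^2)$ operations.

\subsection{Initialization}\label{init}

Any $U^0$ is allowed, and one oracle call gives a valid $d_0$. Indeed, Assumption \ref{ass} and (\ref{kkt}) give
\[
\mu\|X^*\|^2\le\ip{G^*-\nabla f(0)}{X^*}\le\|[\nabla f(0)]_-\|\,\|X^*\|.
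\]
We may therefore take $d_0=\|U^0U^{0T}\|+\|[\nabla f(0)]_-\|/\mu$. For $U^0=0$, this is at most $\kappa\|X^*\|$.

\section{Accelerated Convergence Rate Analysis}

We begin with one inner loop of Phase II.

\begin{lemma}\label{inner}
Assume $\|\hat X-X^*\|\le\rho$ and $e:=\|S_0-S^*\|\le\rho$. Then $h(S_K)-f^*\le\mu e^2/8$ and
\[
\|S_K-S^*\|\le\|\Phi(S_K)-X^*\|\le e/2.
\]
\end{lemma}
\begin{proof}
Define
\[
E_k=\frac{k(k+2)}{4\bar L}\big(h(S_k)-f^*\big)+\|Z_k-S^*\|^2.
\]
We prove by induction that $E_k\le(1+k/K)e^2$ and $\|S_k-S^*\|^2\le2e^2$. Both hold at $k=0$. Suppose they hold at some $k<K$, and write $\theta=\theta_k$. Then
\begin{equation}\label{ybounds}
\|Y_k-S^*\|^2\le2e^2,\qquad\|Y_k-S_k\|^2=\theta^2\|Z_k-S_k\|^2\le8\theta^2e^2.
\end{equation}

Step 1. We check that $S_{k+1}=Y_k-\nabla h(Y_k)/(2\bar L)$ lies in $\mathcal B$. We may assume $\nabla h(Y_k)\ne0$. Since $\nabla h(S^*)=0$, the number $y=\|Y_k-S^*\|$ is positive. The point $Y'=Y_k-y\nabla h(Y_k)/\|\nabla h(Y_k)\|$ is within $2y\le3\rho$ of $S^*$. Two applications of (\ref{c2}) give
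\[
f^*\le h(Y')\le h(Y_k)-y\|\nabla h(Y_k)\|+\bar Ly^2\le f^*-y\|\nabla h(Y_k)\|+2\bar Ly^2.
\]
So $\|\nabla h(Y_k)\|\le2\bar Ly$ and $\|S_{k+1}-S^*\|\le2y\le3\rho$.

Step 2. We show that $\omega=(\gamma(Y_k)/\sigma-\mu/2)_+$ satisfies
\begin{equation}\label{omega}
\omega\le\bar L\theta/(4K).
\end{equation}
If $\rho=\sigma/(20\kappa)$, then $\gamma(Y_k)\le4L\rho=\mu\sigma/5$ and $\omega=0$. Otherwise $\rho=\sigma/(300\sqrt\chi)$. We have $h(S_k)-f^*\le6\bar L\theta^2e^2$, from $E_k\le2e^2$ if $k\ge1$ and from (\ref{c2}) if $k=0$. By (\ref{growth}), (\ref{coco}), (\ref{c1}), (\ref{ybounds}) and $L^2\le\chi\mu\bar L$,
\[
\gamma(Y_k)\le\gamma(S_k)+L\|\Phi(Y_k)-\Phi(S_k)\|\le\sqrt{12\chi\mu\bar L}\,\theta e+3L\theta e\le7\sqrt{\chi\mu\bar L}\,\theta e.
\]
Thus $\omega\le\frac7{300}\sqrt{\mu\bar L}\,\theta$. This implies (\ref{omega}), because $K\le9\sqrt{\bar\kappa}$.

Step 3. Let $\ell(S)=h(Y_k)+\ip{\nabla h(Y_k)}{S-Y_k}$. The point $S_{k+1}$ minimizes $\ell(S)+\bar L\|S-Y_k\|^2$ on $\mathcal T$. By Step 1 and (\ref{c2}), every $S\in\mathcal T$ satisfies
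\begin{equation}\label{three}
h(S_{k+1})+\bar L\|S-S_{k+1}\|^2\le\ell(S)+\bar L\|S-Y_k\|^2.
\end{equation}
Take $S=(1-\theta)S_k+\theta S^*$, so that $S-S_{k+1}=\theta(S^*-Z_{k+1})$ and $S-Y_k=\theta(S^*-Z_k)$. By (\ref{c2}) and (\ref{ybounds}),
\[
\ell(S)\le(1-\theta)h(S_k)+\theta f^*+\omega\big[8(1-\theta)\theta^2+2\theta\big]e^2,
\]
and the last term is at most $4\omega\theta e^2$. Subtract $f^*$ from (\ref{three}) and divide by $\bar L\theta^2$. Since $(1-\theta)/\theta^2=k(k+2)/4$ and $1/\theta^2\ge(k+1)(k+3)/4$, we obtain
\[
E_{k+1}\le E_k+\frac{4\omega e^2}{\bar L\theta}\le E_k+\frac{e^2}K.
\]
In particular $\|Z_{k+1}-S^*\|^2\le2e^2$. The same bound holds for $S_{k+1}$, which is a convex combination of $S_k$ and $Z_{k+1}$. This completes the induction.

Step 4. At $k=K$ we get $h(S_K)-f^*\le8\bar Le^2/K^2\le\mu e^2/8$. The distance bounds follow from (\ref{growth}) and (\ref{c1}).
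\end{proof}

Since $\|S^0-S^*\|\le\|\hat X-X^*\|$, applying Lemma \ref{inner} repeatedly gives the rate of Phase II.

\begin{theorem}\label{local}
Let Assumption \ref{ass} hold and let $\hat X\in\M$ satisfy $\|\hat X-X^*\|\le\rho$. For every $t\ge1$, after $t\lceil8\sqrt{\bar\kappa}\rceil$ evaluations of $\nabla g$, we have
\[
\|\Phi(S^t)-X^*\|\le2^{-t}\|\hat X-X^*\|,\qquad h(S^t)-f^*\le\frac\mu2\,4^{-t}\|\hat X-X^*\|^2.
\]
\end{theorem}

\subsection{Comparison to Earlier Rates}

Take $\sigma=\lambda_r(X^*)$ and $\Gamma=\|G^*\|_2$, and let $\kappa_*=\lambda_1(X^*)/\lambda_r(X^*)$. The bound of \cite[Theorem 4]{LL} halves the error in
\[
\Theta\Big(\xi\,\kappa_*\sqrt{\kappa+\Gamma/(\mu\lambda_1(X^*))}\Big)
\]
iterations. Here $\xi\ge1$ is the ratio of the smallest singular value of $U^*$ to the smallest singular value among two chosen $r\times r$ submatrices. The worst case value given in \cite{LL} is of order $\sqrt{nr}$. Their count exceeds $\sqrt{\bar\kappa}$ by a factor of order at least $\xi\sqrt{\kappa_*}$, and of order $\xi\kappa_*$ when $\Gamma=0$.

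Their initialization condition implies $\|U^0-U^*\|\le\sigma/(100\kappa\|U^*\|_2)$. Hence $\|U^0U^{0T}-X^*\|\le\sigma/(49\kappa)\le\rho$, and Theorem \ref{local} applies to all of their initializers. Table \ref{tab} lists the bounds, including the global one proved next.

\begin{table}[ht]
\centering
\caption{Bounds for $G^*=0$, up to constants. The result of \cite{TMC} uses the restricted assumptions at rank $2r$. The last column omits logarithms.}\label{tab}
\smallskip
\begin{tabular}{l||c|c|c}\hline
Method&Initial error in $X$&Iterations per halving&Additional cost\\\hline\hline
Gradient descent \cite{BKS}&local&$\kappa_*\kappa$&none\\
Li and Lin \cite{LL}&at most $\sigma/\kappa$&$\xi\kappa_*\sqrt\kappa$&none\\
ScaledGD \cite{TMC}&$\sigma/\sqrt\kappa$&$\kappa$&none\\\hline
Theorem \ref{local}&$\sigma/\sqrt\chi$&$\sqrt\kappa$&none\\
Theorem \ref{main}&arbitrary&$\sqrt\kappa$&$\chi e^{O(\chi r\nu^2)}$\\\hline
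\end{tabular}
\end{table}

\section{Global Convergence}

We first bound the probability that one walk halves the error bound. If the Gaussian matrices had mean $-\Delta/\beta$, the walk would follow the corrected gradient of Lemma \ref{drift} and would succeed with constant probability. The relative entropy of this shift is independent of $n$.

\begin{lemma}\label{onewalk}
Assume $\|U_0U_0^T-X^*\|\le d$ and let $\nu=\min\{d/\sigma,\sqrt r\}$. With probability at least $\frac13e^{-700\chi r\nu^2}$, the output $U$ of Walk$(U_0,d)$ satisfies $g(U)-f^*\le\mu d^2/8$.
\end{lemma}
\begin{proof}
Take $U^*$ from Lemma \ref{start} and let $\Delta_k=U_k-U^*$, so that $\|\Delta_0\|_H\le2d$. Let $\tau$ be the first index $k$ at which
\[
g(U_k)-f^*\le\mu d^2/8,\qquad\text{or}\qquad\|\Delta_k\|_H>4d,\qquad\text{or}\qquad k=J.
\]
Let $\mathcal S$ be the event that the first condition holds at $\tau$. It suffices to bound its probability from below.

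Step 1. Let $\mathbb P$ be the true law of $(\Omega_0,\dots,\Omega_{J-1})$. Define another law $\mathbb Q$ by
\[
\Omega_k=\Omega_k'-\mathbf 1_{\{k<\tau\}}\Delta_k/\beta,
\]
where the $\Omega'_k$ are independent standard Gaussian matrices. This is well defined, since $\Delta_k$ and the event $\{k<\tau\}$ depend only on $\Omega_0,\dots,\Omega_{k-1}$. All expectations below are under $\mathbb Q$. For $k<\tau$,
\[
\Delta_{k+1}=\Delta_k-\eta(W_k+\beta N_k\Omega_k')H^{-1},\qquad W_k=2G_kU_k-N_k\Delta_k.
\]
Conditioning on the past gives
\begin{equation}\label{expand}
\mathbb E_k\|\Delta_{k+1}\|_H^2=\|\Delta_k\|_H^2-2\eta\ip{W_k}{\Delta_k}+\eta^2\|W_kH^{-1/2}\|^2+\eta^2\beta^2\|N_k\|^2\tr(H^{-1}).
\end{equation}

Step 2. Fix $k<\tau$, and let $a,a',a''$ be the quantities of Lemma \ref{drift} at $U_k$. We have $\|U_0H^{-1/2}\|_2\le1$, and $\|AH^{-1/2}\|_2\le\|A\|_H/\delta$ for every $A$. Since $\|\Delta_k\|_H\le4d$ and $\|U_k-U_0\|_H\le6d$, it follows that
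\[
\|\Delta_kH^{-1/2}\|_2\le4\nu,\qquad\|U_kH^{-1/2}\|_2\le1+6\nu.
\]
Write $W_k=2(G_k-G^*)U_k-N_k\Delta_k+2G^*U_k$. By (\ref{d2}) and the Cauchy--Schwarz inequality,
\[
\|W_kH^{-1/2}\|^2\le\Big(2(1+8\nu)\sqrt{\chi\mu a'}+2\sqrt{\Gamma a''/\delta}\Big)^2\le4\Big[(1+8\nu)^2\chi\mu+\frac\Gamma\delta\Big]a=\frac a{2\eta}.
\]
Also $\beta^2\|N_k\|^2\tr(H^{-1})\le\beta^2\chi\mu a\,r/\delta=a/(2\eta)$. Substituting these bounds and (\ref{d1}) into (\ref{expand}) gives
\[
\mathbb E_k\|\Delta_{k+1}\|_H^2\le\|\Delta_k\|_H^2-\eta a\le\|\Delta_k\|_H^2-\eta\mu d^2/8.
\]

Step 3. Multiply the last inequality by $\mathbf 1_{\{k<\tau\}}$, take expectations and sum over $k$. We obtain
\begin{equation}\label{stopped}
\mathbb E\Big[\|\Delta_\tau\|_H^2+\frac{\eta\mu d^2}8\tau\Big]\le4d^2.
\end{equation}
Outside $\mathcal S$, either $\|\Delta_\tau\|_H>4d$ or $\tau=J$. In both cases the bracket is at least $16d^2$. Markov's inequality gives $\mathbb Q(\mathcal S)\ge3/4$.

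Step 4. By (\ref{stopped}), $\mathbb E\tau\le32/(\eta\mu)$. For $k<\tau$ we have $\|\Delta_k\|^2\le16d^2/\delta$. The chain rule for relative entropy therefore gives
\[
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\frac1{2\beta^2}\,\mathbb E\sum_{k<\tau}\|\Delta_k\|^2\le\frac{\eta\chi\mu r}\delta\cdot\frac{16d^2}\delta\cdot\frac{32}{\eta\mu}=512\chi r\nu^2.
\]
The data processing inequality for the indicator of $\mathcal S$ gives
\[
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\mathbb Q(\mathcal S)\log\frac1{\mathbb P(\mathcal S)}-\log2.
\]
Hence $\log(1/\mathbb P(\mathcal S))\le\frac43(512\chi r\nu^2+\log2)\le700\chi r\nu^2+\log3$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold. Run Algorithm \ref{full} from any $U^0\in\R^{n\times r}$, and let $\nu=\min\{d_0/\sigma,\sqrt r\}$ and $T=\max\{0,\lceil\log_2(d_0/\rho)\rceil\}$. Phase I makes
\[
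N_0=O\Big((\chi+\bar\kappa)\,e^{701\chi r\nu^2}\,T\log\frac T\zeta\Big)
\]
oracle calls, with $N_0=0$ if $d_0\le\rho$. With probability at least $1-\zeta$, for every $t\ge1$ the factor $U=U(S^t)$, obtained after $N_0+t\lceil8\sqrt{\bar\kappa}\rceil$ calls, satisfies
\[
\|UU^T-X^*\|\le2^{-t}\min\{d_0,\rho\},\qquad g(U)-f^*\le\frac\mu2\,4^{-t}\min\{d_0,\rho\}^2.
\]
\end{theorem}
\begin{proof}
Let $X^j$ be the matrix with factor $U^j$, and suppose that $\|X^j-X^*\|\le d_j$. By Lemma \ref{onewalk} and the choice of $M_j$, the probability that all walks of stage $j$ fail is at most $\zeta/T$. If one succeeds, then $g(U^{j+1})-f^*\le\mu d_j^2/8$, and (\ref{growth}) gives $\|X^{j+1}-X^*\|\le d_j/2$. So with probability at least $1-\zeta$,
\[
\|\hat X-X^*\|\le2^{-T}d_0\le\min\{d_0,\rho\},
\]
and Theorem \ref{local} applies. A walk of stage $j$ makes $J+1=O(\chi(1+\nu_j^2)+\bar\kappa)$ calls. Since $\nu_j\le\nu$ and $1+\nu^2\le e^{\chi r\nu^2}$, the bound on $N_0$ follows.
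\end{proof}

For example, let $G^*=0$, $\sigma=\lambda_r(X^*)$ and $U^0=0$, with $d_0$ as in Section \ref{init}. Then $T=O(\log(2r\kappa\kappa_*))$, and an error of at most $\varepsilon\sigma$, with $\varepsilon\le1/2$, is reached after
\[
e^{O(\kappa^2r^2)}\,T\log(T/\zeta)+O\big(\sqrt\kappa\log(1/\varepsilon)\big)
\]
calls. If $f$ is $L$-smooth on all of $\Sn$, the exponent is $O(\kappa r^2)$.

\section{Lower Complexity Bounds}

Phase I has an exponential cost, and it uses more of $\nabla f$ than the product $\nabla f(UU^T)U$. In this section we show that neither can be avoided. By scaling we take $\mu=\sigma=1$. Both proofs plant a minimizer in a reference function, without changing the oracle on $\M$ outside a small ellipsoid.

\begin{lemma}\label{plant}
Let $X^0,X^*\in\M$ and $d>0$ satisfy $\|X^0-X^*\|\le d$. Let $q$ be a convex quadratic function on $\Sn$ whose Hessian $\mathcal A$ has operator norm at most $600$. Assume $q\ge0$ on $\M$ and $q(X^*)\le d^2$. Put
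\[
\mathcal E=\{X:\ip{X-X^*}{\mathcal A(X-X^*)}\le32d^2\},\qquad\Lambda=1+\|\nabla q(X^*)\|/d.
\]
Then there is a $1$-strongly convex differentiable function $f$ on $\Sn$, with $\nabla f(X^*)=0$, such that:
\begin{enumerate}
\item[(a)] At each point of $\M\setminus\mathcal E$, $f$ has the same value and gradient as $q(X)+\|X-X^0\|^2+\frac32d^2$.
\item[(b)] $\nabla f$ is $O(\Lambda^2)$-Lipschitz on $\Sn$.
\item[(c)] If $\sqrt q$ is $10$-Lipschitz on $\M$, then $\nabla f$ is $O(\Lambda)$-Lipschitz on $\M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Step 1. Write $E=X-X^*$ and $z=\ip E{\mathcal AE}/(32d^2)$. Define
\begin{gather*}
b(X)=4d^2(1-z)_+^2,\qquad\varphi(X)=q(X)-b(X)+\|X-X^0\|^2-\tfrac12\|E\|^2+2d^2,\\
\psi(t)=\int_0^t\min\{1,u_+/d^2\}\,du,\qquad f(X)=\tfrac12\|E\|^2+\psi(\varphi(X)).
\end{gather*}
The function $b$ is continuously differentiable and vanishes outside $\mathcal E$. Inside $\mathcal E$ its Hessian is
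\[
-\tfrac12(1-z)\mathcal A+(\mathcal AE\otimes\mathcal AE)/(32d^2),
\]
which lies between $-\frac12\mathcal A$ and $\mathcal A$. So $\varphi$ is $1$-strongly convex with an $O(1)$-Lipschitz gradient. Since $\psi$ is convex and nondecreasing, $f$ is $1$-strongly convex. Its gradient is
\[
\nabla f(X)=E+w(X)\nabla\varphi(X),\qquad w=\psi'\circ\varphi\in[0,1].
\]
We have $-2d^2\le\varphi(X^*)\le0$, so $w(X^*)=0$ and $\nabla f(X^*)=0$.

On $\M\setminus\mathcal E$ we have $q\ge0$ and $b=0$. As $\frac12\|E\|^2\le\|X-X^0\|^2+d^2$, it follows that $\varphi\ge d^2$ there. Then $\psi(\varphi)=\varphi-d^2/2$ and $w=1$, which proves (a).

Step 2. Let $\mathcal C$ be the convex set $\{\varphi\le d^2\}$. Since $\|\nabla\varphi(X^*)\|\le2\Lambda d$, strong convexity gives
\[
d^2\ge-2d^2-2\Lambda d\|E\|+\tfrac12\|E\|^2\qquad\text{on }\mathcal C.
\]
Thus $\|E\|=O(\Lambda d)$ and $\|\nabla\varphi\|=O(\Lambda d)$ on $\mathcal C$. Take two points $X,Y$, labeled so that $w(X)\le w(Y)$. Then
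\[
\nabla f(X)-\nabla f(Y)=X-Y+w(Y)\big(\nabla\varphi(X)-\nabla\varphi(Y)\big)+\big(w(X)-w(Y)\big)\nabla\varphi(X).
\]
The last term vanishes unless $w(X)<1$, and in that case $X\in\mathcal C$. Hence
\begin{equation}\label{lip}
\|\nabla f(X)-\nabla f(Y)\|\le O(1)\|X-Y\|+O(\Lambda d)\,|w(X)-w(Y)|.
\end{equation}
The function $w$ is $O(\Lambda/d)$-Lipschitz on $\mathcal C$, and it equals $1$ on the boundary of $\mathcal C$ and outside it. So it is $O(\Lambda/d)$-Lipschitz everywhere, and (\ref{lip}) gives (b).

Step 3. For (c), by (\ref{lip}) it suffices to prove $|w(X)-w(Y)|=O(\|X-Y\|/d)$ for $X,Y\in\M$. We may assume $\|X-Y\|\le d$ and $w(X)<1$. Then $\varphi(X)<d^2$, $q(X)\ge0$ and $b\le4d^2$ give
\[
\|X-X^0\|^2-\tfrac12\|X-X^*\|^2\le3d^2.
\]
So $X$ and $Y$ are within $O(d)$ of $X^*$. Since $\sqrt{q(X^*)}\le d$, we have $\sqrt q=O(d)$ at both points, and hence $|q(X)-q(Y)|=O(d)\|X-Y\|$. The gradient of $\varphi-q$ is $O(1)$-Lipschitz and has norm at most $2d$ at $X^*$, so it has norm $O(d)$ on the segment from $X$ to $Y$. Therefore $|\varphi(X)-\varphi(Y)|=O(d)\|X-Y\|$. The claim follows because $\psi'$ is $d^{-2}$-Lipschitz.
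\end{proof}

\subsection{The Exponent Is Optimal}

\begin{theorem}\label{lower}
There are absolute constants $C,c>0$ with the following property. Let $\kappa\ge C$, $\chi\in\{\kappa,\kappa^2\}$ and $C/\chi\le d^2\le r/50$. Then there are a dimension $n$, a point $X^0\in\M$ and a finite family of functions such that:
\begin{enumerate}
\item Each function is $1$-strongly convex and satisfies Assumption \ref{ass} with $\mu=1$ and $L=\kappa$. If $\chi=\kappa$, its gradient is $\kappa$-Lipschitz on $\Sn$.
\item Each minimizer $X^*$ has rank $r$, $\lambda_r(X^*)\ge1$, $\nabla f(X^*)=0$ and $\|X^0-X^*\|\le d$.
\item On a uniformly random member of the family, any randomized algorithm with $N$ oracle calls in $\M$ outputs a matrix within $0.4d$ of $X^*$ with probability at most $2(N+1)e^{-c\chi rd^2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Step 1. Let $m\ge50d^2$ be an integer to be chosen, $n=r+m$ and $X^0=\diag(I_r,0)$. Let $B\in\R^{m\times r}$ have independent uniform entries $\pm s$, where $s^2=d^2/(3rm)$. Then
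\[
\mathbb E\|B^TB\|^2=s^4\big(rm^2+r(r-1)m\big)\le\frac{d^4}9\Big(\frac1r+\frac1m\Big)\le\frac{d^2}{225}.
\]
So at least half of these matrices satisfy $\|B^TB\|^2\le d^2/100$. By Hoeffding's inequality, a Hamming ball of radius $rm/4$ contains a fraction at most $e^{-rm/8}$ of all sign patterns. A greedy choice thus gives at least $\frac12e^{rm/8}$ matrices $B$ with $\|B^TB\|^2\le d^2/100$, any two of which differ in at least $rm/4$ entries. For each of them put
\[
X_B=\begin{pmatrix}I\\B\end{pmatrix}\begin{pmatrix}I\\B\end{pmatrix}^T.
\]
The nonzero eigenvalues of $X_B$ are those of $I+B^TB$. Moreover,
\[
\|X_B-X^0\|^2=\tfrac23d^2+\|B^TB\|^2\le d^2,\qquad\|X_B-X_{B'}\|^2\ge2\|B-B'\|^2\ge\tfrac23d^2\quad(B\ne B').
\]

Step 2. Let $q(X)=100(\|X-I\|^2-m)$. On $\M$ we have $q(X)=100\sum_{i\le r}(\lambda_i(X)-1)^2$. So $q\ge0$ on $\M$, and $\sqrt q$ is $10$-Lipschitz there by the Hoffman--Wielandt inequality. Also $q(X_B)=100\|B^TB\|^2\le d^2$.

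Let $f_B$ be the function of Lemma \ref{plant} with $X^*=X_B$. Since $\mathcal A=200I$, the set $\mathcal E$ is the ball of radius $0.4d$ around $X_B$. These balls are disjoint, because $0.8<\sqrt{2/3}$. Furthermore $\|\nabla q(X_B)\|=200(m+\|B^TB\|^2)^{1/2}$, so $\Lambda=O(\sqrt m/d)$.

For a convex function, $D_f(Y,X)\le\ip{\nabla f(Y)-\nabla f(X)}{Y-X}$. Thus parts (b) and (c) of the lemma give an absolute constant $C_1\ge1$ such that $f_B$ satisfies Assumption \ref{ass} with $L=C_1\sqrt m/d$, and $\nabla f_B$ is $(C_1^2m/d^2)$-Lipschitz on $\Sn$. Choose $m=\lfloor\chi d^2/C_1^2\rfloor$ and $C=100C_1^2$. Then $m\ge\chi d^2/(2C_1^2)\ge50d^2$, and the two smoothness constants are at most $\sqrt\chi$ and $\chi$. This proves the first two claims.

Step 3. Fix the random seed of the algorithm, and answer its calls with $q(X)+\|X-X^0\|^2+\frac32d^2$, which does not depend on $B$. Its $N$ queries and its output meet at most $N+1$ of the balls. For every other $B$, Lemma \ref{plant}(a) shows that the run on $f_B$ is identical, so the output misses the ball around $X_B$. Averaging over the seed bounds the success probability by $2(N+1)e^{-rm/8}$. Take $c=1/(16C_1^2)$.
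\end{proof}

For $d^2>r/50$, the family built for $d^2=r/50$ is still admissible, and the bound applies to the accuracy $1/20$. So for $\kappa\ge C$ and $\chi\nu^2\ge50C$, the exponent $\chi r\nu^2$ in Theorem \ref{main} is optimal up to a constant factor, in both function classes.

\subsection{Minimizing (\ref{factored}) with Only the Derivatives of $g$}

A \emph{local query} of $g$ at $U$ returns any information determined by the values of $g$ in an arbitrarily small neighborhood of $U$. Gradient descent, its accelerated, preconditioned and perturbed versions, and Langevin dynamics on $g$ use only such queries.

\begin{theorem}\label{separation}
Let $r=1$, $n\ge2$ and $X^0=e_1e_1^T$. There is a finite family of $1$-strongly convex functions on $\Sn$ with $O(1)$-Lipschitz gradients, whose minimizers have rank one and satisfy $\lambda_1(X^*)\ge1$, $\nabla f(X^*)=0$ and $\|X^0-X^*\|\le1/5$, with the following property. On a uniformly random member, any randomized algorithm with $N$ local queries of $g$ outputs a matrix in $\Sn$ within $1/20$ of $X^*$ with probability at most $(N+1)e^{-(n-1)/512}$.
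\end{theorem}
\begin{proof}
Let $v\in\R^{n-1}$ have independent uniform entries $\pm(n-1)^{-1/2}$, and let $d^2=0.03$. Write
\[
X=\begin{pmatrix}\alpha&y^T\\y&Z\end{pmatrix},\qquad X_v=\begin{pmatrix}1\\v/10\end{pmatrix}\begin{pmatrix}1\\v/10\end{pmatrix}^T,
\]
and define
\[
q_v(X)=\|y\|^2+200\big[(\alpha-1)^2+\|Z\|^2\big]+200\big[(v^Ty)^2-\alpha\,v^TZv\big].
\]
The last bracket vanishes on $\M$. So on $\M$ the function $q_v$ is nonnegative and independent of $v$. We have $q_v(X_v)=d^2$ and $\|X_v-X^0\|^2=0.0201\le d^2$. Since $|\dot\alpha\,v^T\dot Zv|\le\frac12(\dot\alpha^2+\|\dot Z\|^2)$, the Hessian of $q_v$ satisfies
\begin{equation}\label{hess}
2\|\dot y\|^2+400(v^T\dot y)^2\le\ip{\dot X}{\mathcal A\dot X}\le600\|\dot X\|^2.
\end{equation}
Lemma \ref{plant} applies with $X^*=X_v$ and $\Lambda=O(1)$. It gives functions $f_v$ with the stated regularity and closed ellipsoids $\mathcal E_v$. On the open set $\{u:uu^T\notin\mathcal E_v\}$, the function $f_v(uu^T)$ equals a function $g_0(u)$ that does not depend on $v$.

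If $X\in\mathcal E_v$, then (\ref{hess}) gives $|v^Ty-0.1|\le0.05$ and $\|y\|\le0.8$. The same inequalities hold if $\|X-X_v\|\le1/20$. In both cases $y\ne0$ and $v^Ty\ge\|y\|/16$. For a fixed $X$, this event has probability at most $e^{-(n-1)/512}$ by Hoeffding's inequality.

Fix the seed and run the algorithm on $g_0$. Except with probability $(N+1)e^{-(n-1)/512}$ over $v$, no query $u$ has $uu^T\in\mathcal E_v$ and the output is farther than $1/20$ from $X_v$. For such $v$, the run on $f_v$ is identical and fails.
\end{proof}

On this family, Theorem \ref{main} with $\Gamma=0$ and $d_0=1/5$ reaches the accuracy $1/20$ with probability $0.99$. It uses $O(1)$ function values and $O(1)$ products of $\nabla f(uu^T)$ with a vector, for every $n$.

\section{The Asymmetric Case}

Let $F$ on $\R^{n\times m}$ satisfy the inequalities of Assumption \ref{ass} on the matrices of rank at most $r$. Suppose that $\nabla F(W^*)=0$ at a matrix $W^*$ of rank $r$, with singular values $s_1\ge\dots\ge s_r>0$. We use the lifting of \cite[Section 7]{LL},
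\[
f(X)=F(X_{12})-\frac\mu4\|X_{12}\|^2+\frac\mu8\big(\|X_{11}\|^2+\|X_{22}\|^2\big),\qquad X\in\mathbb S^{n+m}.
\]
The block $X_{12}$ has rank at most $r$ for $X\in\M$, and $\|X\|^2=\|X_{11}\|^2+2\|X_{12}\|^2+\|X_{22}\|^2$. Hence $f$ satisfies Assumption \ref{ass} with the constants $\mu/4$ and $L$. Write $W^*=PQ^T$ with $P^TP=Q^TQ=\diag(s_1,\dots,s_r)$, and put
\[
X^*=\begin{pmatrix}P\\Q\end{pmatrix}\begin{pmatrix}P\\Q\end{pmatrix}^T.\qquad\text{Then}\qquad\nabla f(X^*)=\frac\mu4\begin{pmatrix}P\\-Q\end{pmatrix}\begin{pmatrix}P\\-Q\end{pmatrix}^T.
\]
So (\ref{kkt}) holds, $\lambda_r(X^*)=2s_r$ and $\|\nabla f(X^*)\|_2=\mu s_1/2$.

When $\chi$ is the squared condition number, our upper bounds use only Assumption \ref{ass} and (\ref{kkt}), and do not use convexity outside $\M$. Theorem \ref{main} therefore applies with $\chi=16\kappa^2$ and $\bar\kappa=4\kappa+s_1/s_r$. It recovers $W^*$ from any initializer. After Phase I, each halving of the error bound takes $O(\sqrt{\kappa+s_1/s_r})$ iterations. The worst case local bound of \cite{LL} is $O\big((s_1/s_r)\sqrt{(m+n)r\kappa}\big)$.

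\section{Conclusions}

Under restricted strong convexity and smoothness at rank $r$, the accelerated rate for problem (\ref{factored}) can be reached from any initializer, with $r$ columns and with no dependence on $n$. The price of a poor initializer is an additive term with exponent $\Theta(\chi r\nu^2)$. No method with rank $r$ queries has a smaller order of exponent, and methods that see only $g$ can need a number of queries exponential in $n$.

These are worst case results. We have not optimized the constants, and the number of walks in Phase I is too large to be used as stated. Two questions remain. 1. What is the best constant in the exponent? 2. When $\nabla f(X^*)\ne0$, can the product with $[\nabla f]_-$ be replaced by a constant number of products with $\nabla f$?

\end{document}
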